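# On the shock counts that can produce a strongly decreasing failure rate in renewal shock models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under Poisson shocks, a device has a strongly decreasing failure rate (SDFR) only if the generating function of its number $J$ of shocks to failure has a special integral representation, found by Roychoudhury and Bhattacharjee (2008). We ask how much of this restriction survives when the gaps between shocks are independent with a common SDFR law. We show by an explicit construction that every positive integer valued $J$ gives an SDFR lifetime for a suitable gap law of this kind, with tail $o(t^{-1/3})$. Counterexamples show that no better rate can be guaranteed with SDFR gaps. The optimal exponent becomes $1/(3-p)$ when $EJ^p<\infty$, $0<p\le1$, and stays at $1/2$ even when all moments are finite. For gaps that mix two exponentials, we determine exactly when the Poisson characterization remains true.

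## 1. The Problem

A device receives shocks separated by i.i.d. gaps $X_1,X_2,\dots$, distributed as $X$. It fails at the $J$th shock, where $J$ is a positive integer valued random variable, independent of the gaps, with probability generating function (p.g.f.) $\phi$. Its lifetime is

$$T=X_1+\cdots+X_J .$$

Following Bhattacharjee [1], call a positive random variable SDFR if its survival function is completely monotone, that is, if its law is a mixture of exponentials.

Exponential gaps give the model of Esary, Marshall and Proschan [2]. For that model, Roychoudhury and Bhattacharjee [4] proved that $T$ is SDFR whenever the sequence $P(J>k)$ is completely monotone. They also characterized the possible counts [4, Theorem 2.3]: $T$ is SDFR if and only if

$$\phi(z)=\int_0^\infty\frac{yz}{1-z+yz}\,Q(dy),\qquad 0<z<1, \tag{1.1}$$

for a probability measure $Q$ on $(0,\infty)$. This is a strong restriction. It excludes every bounded count other than $J\equiv1$, for example.

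Their preservation theorem extends to renewal shocks exactly when $X$ is itself SDFR, as we recall in Section 2. We therefore work with SDFR gaps throughout, and ask how far the characterization extends. *Which counts can produce an SDFR lifetime, and how heavy must the tail of the gaps be?*

All counts can, and the price in the worst case is as follows.

| Assumption on $J$ | Attainable tail $P(X>t)$, with $X$ and $T$ both SDFR |
|---|---|
| none | $o(t^{-1/3})$ |
| $EJ^p<\infty$, where $0<p<1$ | $o(t^{-1/(3-p)})$ |
| $EJ<\infty$ | $O(t^{-1/2})$ |
| $ER^J<\infty$ for some $R>1$ | $O(e^{-ct})$ for some $c>0$ |

Theorem 2.1 constructs the gap laws. Theorem 2.2 shows that the order $t^{-1/2}$ cannot be improved even for counts with all moments finite. Theorem 2.3 shows that the little $o$ in the first two rows cannot be replaced by any prescribed rate.

Finally, let $X$ be exponential with rate $a$ with probability $q\in(0,1)$, and with rate $b>a$ otherwise. Theorem 2.4 shows that (1.1) still characterizes SDFR lifetimes if and only if $b/a>1+1/q$. Thus arbitrarily small perturbations of the Poisson process destroy the characterization, while larger ones can restore it.

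The other related results that we know of give preservation for special counts. Geometric sums preserve complete monotonicity (see Keilson [3]) and decreasing failure rate (Shanthikumar [7]). We know of no earlier existence theorem for an arbitrary count, and of no earlier lower bound on the gaps. Our construction is built on Steutel's exponential representation of mixtures of exponentials [8], and we use the standard theory of Stieltjes functions [6].

## 2. Motivation and main results

Let $\mathbb H^+$ and $\mathbb H^-$ be the open upper and lower half-planes, $\mathbb D$ the open unit disc, and $\Omega=\mathbb C\setminus(-\infty,0]$. Let $\mathcal S$ be the class of Laplace transforms of SDFR laws, namely the functions

$$\psi(s)=\int_0^\infty\frac{\theta}{\theta+s}\,G(d\theta),\qquad s\in\Omega, \tag{2.1}$$

where $G$ is a probability measure on $(0,\infty)$. If $X$ has transform $\psi$, then $T$ has transform $L=\phi\circ\psi$ on $(0,\infty)$.

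**Definition 2.1.** We say that $X$ *masks* $J$ if both $X$ and $T$ are SDFR, that is, if $\psi\in\mathcal S$ and $\phi\circ\psi\in\mathcal S$.

The following lemma is the classical characterization of Stieltjes functions [6, Corollary 7.4], normalized to probability laws.

**Lemma 2.1.** *A function $L:(0,\infty)\to(0,\infty)$ belongs to $\mathcal S$ if and only if $L(0+)=1$, $L(\infty)=0$, and $L$ extends analytically to $\Omega$ with $\operatorname{Im}L\le0$ on $\mathbb H^+$. In that case $\operatorname{Im}L<0$ on $\mathbb H^+$.*

Formula (1.1) says that $\phi(1/(1+s))$ belongs to $\mathcal S$. Hence a p.g.f. $\phi$ with $\phi(0)=0$ has the form (1.1) if and only if

$$\phi\text{ extends analytically to }\mathbb H^-,\text{ with }\operatorname{Im}\phi\le0\text{ there.} \tag{2.2}$$

By composition, such a count is masked by every SDFR $X$. This includes all counts with a completely monotone tail, which correspond to $Q(0,1]=1$. So the preservation theorem of [4] holds for SDFR gaps, and the count $J\equiv1$ shows that it holds for no others.

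Thus (1.1) describes the counts that are masked by *every* SDFR gap law. Which counts are masked by *some* SDFR gap law? For $x>0$ and $s\in\Omega$, put

$$m(x)=E\big(Je^{-xJ}\big),\qquad \rho(x)=-\frac{d}{dx}\sqrt{m(x)},\qquad \kappa(s)=\int_0^1\frac{s}{s+v^2}\,dv .$$

**Theorem 2.1.** *For every positive integer valued $J$, the function*

$$\psi(s)=e^{-\chi(s)},\qquad \chi(s)=\int_0^\infty\kappa\big(s\rho(x)^2\big)\,dx, \tag{2.3}$$

*is the Laplace transform of a random variable $X$ that masks $J$, and*

$$P(X>t)\le 2x+\pi\sqrt{m(x)/t}\qquad\text{for all }x,t>0. \tag{2.4}$$

*Moreover:*

*(i) If $0\le p<1$ and $EJ^p<\infty$, then $P(X>t)=o(t^{-1/(3-p)})$. In particular, $P(X>t)=o(t^{-1/3})$ always.*

*(ii) If $EJ<\infty$, then $P(X>t)\le\pi\sqrt{EJ/t}$.*

*(iii) If $ER^J<\infty$ for some $R>1$, then $J$ is also masked by a random variable with a finite exponential moment.*

*Proof.* We show that $\psi$ maps the upper edge of the cut $(-\infty,0)$ into a region where $\operatorname{Im}\phi\le0$, and then apply the maximum principle.

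*Step 1: a region where the sign is known.* The function $m$ is log-convex and decreases to zero. Therefore

$$N(x)=-\frac{m'(x)}{m(x)}=\frac{2\rho(x)}{\sqrt{m(x)}}$$

is nonincreasing, and $N\ge1$ because $J\ge1$. Also $(\sqrt m)''=\sqrt m\,(N^2/4-N'/2)>0$. So $\rho$ is positive and continuous, decreases strictly to zero, and satisfies $\int_x^\infty\rho=\sqrt{m(x)}$. If $\rho(0+)<\infty$, then $m(0+)=EJ$ and $-m'(0+)=EJ^2$ are finite, and in this case we also allow $x=0$ below.

We use the inequality

$$\sin v\ge v-v^2/\pi,\qquad v\ge0 .$$

On $[0,\pi/2]$ it follows by integrating $\cos v\ge1-2v/\pi$. It extends to $[0,\pi]$ by symmetry. For $v\ge\pi$ we have $\sin v\ge\pi-v\ge v(\pi-v)/\pi$. Consequently, for $y\ge0$,

$$-\operatorname{Im}\phi(e^{-x-iy})=E\big(e^{-xJ}\sin yJ\big)\ge y\,m(x)\Big(1-\frac{yN(x)}\pi\Big). \tag{2.5}$$

*Step 2: the function $\psi$ belongs to $\mathcal S$.* For $s>0$ we have $\kappa(s)\le\min\{1,\frac\pi2\sqrt s\}$. Splitting the integral in (2.3) at $x$ gives

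$$\chi(s)\le x+\frac\pi2\sqrt{s\,m(x)},\qquad s,x>0. \tag{2.6}$$

Hence $\chi$ is finite and $\chi(0+)=0$. Since $\kappa(s)\uparrow1$ as $s\to\infty$, we also have $\chi(\infty)=\infty$.

For $\theta>0$, let $x_\theta=\inf\{x>0:\theta\rho(x)^2<1\}$. The substitution $v=\rho\sqrt\theta$ gives

$$\kappa(s\rho^2)=\int_0^{\rho^{-2}}\frac{s}{s+\theta}\,\frac{\rho}{2\sqrt\theta}\,d\theta .$$

By Fubini's theorem, first for $s>0$ and then for all $s\in\Omega$,

$$\chi(s)=\int_0^\infty\frac{s}{s+\theta}\,\frac{\beta(\theta)}{\theta}\,d\theta,\qquad \beta(\theta)=\frac12\sqrt{\theta\,m(x_\theta)} .$$

In particular $\chi$ is analytic in $\Omega$. The choice of $\rho$ ensures that

$$\beta(\theta)N(x_\theta)=\sqrt\theta\,\rho(x_\theta)\le1. \tag{2.7}$$

Thus $0<\beta\le1$, and $\psi$ has Steutel's form [8]. Explicitly, on $\mathbb H^+$,

$$\operatorname{Im}\chi(s)=\int_0^\infty\frac{\operatorname{Im}s}{|s+\theta|^2}\,\beta(\theta)\,d\theta\in(0,\pi),$$

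so $\psi\in\mathcal S$ by Lemma 2.1. As this is a Poisson integral, we also obtain

$$\lim_{\eta\downarrow0}\operatorname{Im}\chi(-\theta+i\eta)=\pi\beta(\theta)\qquad\text{for almost every }\theta>0. \tag{2.8}$$

*Step 3: the real part of $\chi$.* Let $s\in\mathbb H^+$ and $\zeta=\sqrt s$, which lies in the open first quadrant. Then

$$\kappa(s)=\zeta A(\zeta),\qquad A(\zeta)=\frac12\int_{-1}^1\frac{dv}{\zeta+iv}.$$

Here $\operatorname{Re}A>0$ and $\operatorname{Im}A=-\frac12\log\big|\frac{\zeta+i}{\zeta-i}\big|<0$. So $A$ lies in the open fourth quadrant, and $\operatorname{Re}\kappa(s)>0$. By symmetry, $\kappa$ and hence $\chi$ have positive real part throughout $\Omega$.

For $r>1$, the integral defining $\kappa$ is continuous at $-r$, with value $\int_0^1r/(r-v^2)\,dv\ge1$. Since $\theta\rho(x)^2>1$ for $x<x_\theta$, Fatou's lemma applied to (2.3) yields

$$\liminf_{\eta\downarrow0}\operatorname{Re}\chi(-\theta+i\eta)\ge x_\theta . \tag{2.9}$$

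*Step 4: the lifetime is SDFR.* By Step 3, $|\psi|<1$ on $\Omega$. Thus $L=\phi\circ\psi$ is analytic and bounded there.

Fix $\theta$ satisfying (2.8). By (2.9), each limit point of $\psi(-\theta+i\eta)$ as $\eta\downarrow0$ is either $0$ or $e^{-x-i\pi\beta(\theta)}$ with $x\ge x_\theta$. In the second case $\beta(\theta)N(x)\le1$, by (2.7) and the monotonicity of $N$. So (2.5) gives $\operatorname{Im}\phi\le0$ at every limit point. As $\phi$ is continuous on the closed disc,

$$\limsup_{\eta\downarrow0}\operatorname{Im}L(-\theta+i\eta)\le0 .$$

On the positive axis $\operatorname{Im}L=0$. A bounded harmonic function on $\mathbb H^+$ is the Poisson integral of its almost everywhere vertical limits. Therefore $\operatorname{Im}L\le0$ on $\mathbb H^+$. Since $L(0+)=1$ and $L(\infty)=0$, Lemma 2.1 shows that $X$ masks $J$.

*Step 5: the tail.* We have

$$\tfrac12P(X>t)\le E(1-e^{-X/t})\le\chi(1/t),$$

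so (2.4) follows from (2.6). Letting $x\downarrow0$ gives (ii).

Under the hypothesis of (i), dominated convergence gives

$$x^{1-p}m(x)=E\big\{J^p(xJ)^{1-p}e^{-xJ}\big\}\to0\qquad(x\downarrow0).$$

Take $x=\eta\,t^{-1/(3-p)}$ in (2.4). Then $\limsup_{t\to\infty}t^{1/(3-p)}P(X>t)\le2\eta$ for every $\eta>0$, which proves (i).

For (iii), apply the construction to the p.g.f. $\phi_*(z)=\phi(Rz)/\phi(R)$, obtaining $X_*$ with transform $\psi_*$. Choose $s_0>0$ with $\psi_*(s_0)=1/R$. By Lemma 2.1, both

$$\tilde\psi(s)=R\,\psi_*(s+s_0)\qquad\text{and}\qquad\phi(\tilde\psi(s))=\phi(R)\,\phi_*(\psi_*(s+s_0))$$

belong to $\mathcal S$. The variable $\tilde X$ with transform $\tilde\psi$ has law $Re^{-s_0t}P(X_*\in dt)$, so $Ee^{s_0\tilde X}=R$. $\square$

Could a different construction give lighter tails? To show that in general it cannot, we use two classical consequences of the Herglotz–Nevanlinna representation (see [6, Chapter 6]).

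**(A)** If $h$ is positive and harmonic in $\operatorname{Re}\zeta>0$, then $h(\zeta)/\zeta$ is nonincreasing for real $\zeta>0$. Indeed, it has the form $c+\int(\zeta^2+\tau^2)^{-1}\nu(d\tau)$ with $c\ge0$ and $\nu\ge0$.

**(B)** If $f$ is analytic in $\Omega$, real on $(0,\infty)$, and $\operatorname{Im}f>0$ on $\mathbb H^+$, then $f'(s)>0$ and $s^2f'(s)$ is nondecreasing for $s>0$. Indeed, $f'(s)=c+\int_{[0,\infty)}(s+\theta)^{-2}\nu(d\theta)$ with $c\ge0$ and $\nu\ge0$.

We also use Hadamard's gap theorem [5]: a power series with radius of convergence $1$, whose successive exponents have ratios at least $2$, has the unit circle as natural boundary.

**Lemma 2.2.** *Suppose that the unit circle is a natural boundary for $\phi$, and that $X$ masks $J$. Then $|\psi|<1$ and $L=\phi\circ\psi$ on all of $\Omega$. Moreover, with $c_0=e^{-3}/5$,*

$$P(X>t)\ge c_0\{1-\psi(1/t)\},\qquad t>0. \tag{2.10}$$

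*Proof.* Let $U$ be the component of $\{s\in\Omega:|\psi(s)|<1\}$ containing $(0,\infty)$. Then $L=\phi\circ\psi$ on $U$.

Suppose $U\ne\Omega$. The set $\partial U\cap\Omega$ is nonempty, and $|\psi|=1$ on it. It has no isolated points, by the maximum modulus principle. It therefore contains a point $s_1$ with $\psi'(s_1)\ne0$. Let $\psi^{-1}$ be the corresponding local inverse on a small disc $B$ centred at $\psi(s_1)$. The connected set $\psi^{-1}(B\cap\mathbb D)$ meets $U$, and hence lies in $U$. So $L\circ\psi^{-1}$ continues $\phi$ across the unit circle, a contradiction. Thus $U=\Omega$.

Now let $G$ be as in (2.1), and write $v=\theta t$. At $s=(-1+i)/t$, the inequality $\operatorname{Re}(1-\psi(s))>0$ reads

$$\int_0^\infty\frac{2-v}{(v-1)^2+1}\,G(d\theta)>0 .$$

The integrand is at most $2$ for $v<3$, and at most $-1/\{2(1+v)\}$ for $v\ge3$. Hence $\int_{v\ge3}(1+v)^{-1}G(d\theta)\le4G(0,3/t)$, and

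$$1-\psi(1/t)=\int_0^\infty\frac{G(d\theta)}{1+v}\le5G(0,3/t)\le5e^3\int_0^\infty e^{-\theta t}G(d\theta).$$

The last integral is $P(X>t)$. $\square$

This already shows that further moments do not improve Theorem 2.1(ii).

**Theorem 2.2.** *If the unit circle is a natural boundary for $\phi$, then every $X$ that masks $J$ satisfies*

$$\inf_{t\ge1}\,t^{1/2}P(X>t)>0 .$$

*There is such a count with $E\exp(J^\gamma)<\infty$ for all $0<\gamma<1$.*

*Proof.* By Lemma 2.2, we may apply (A) to $\operatorname{Re}\{1-\psi(\zeta^2)\}$. This gives $1-\psi(1/t)\ge\{1-\psi(1)\}t^{-1/2}$ for $t\ge1$, and (2.10) proves the bound. For the example, take $P(J=2^j)$ proportional to $\exp(-2^j/j)$, $j\ge1$, and use Hadamard's theorem. $\square$

The exponent $1/3$ needs a second obstruction, which comes from an isolated atom of $J$. The next lemma measures its effect. Let $\omega=0.567\ldots$ be the real solution of $\omega e^\omega=1$.

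**Lemma 2.3.** *Let $u$ be analytic in $\Omega$ and real on $(0,\infty)$, with*

$$\operatorname{Im}u>0\quad\text{and}\quad\operatorname{Im}(u-e^{-u})>0\qquad\text{on }\mathbb H^+ .$$

*Suppose that $u(\sigma)=\omega$ for some $\sigma>0$. Then, for an absolute constant $C$,*

$$u(s)\le C\sqrt{s/\sigma}\qquad(s\ge\sigma), \tag{2.11}$$

$$e^{-u(s)}\le C\sigma/s\qquad(0<s\le\sigma). \tag{2.12}$$

*Proof.* By rescaling, assume $\sigma=1$. Put $\Phi=u-e^{-u}$, so that $\Phi(1)=0$. By (B), $u$ is strictly increasing on $(0,\infty)$.

First we bound $u'(1)$. The function $u$ omits the half-line $\Lambda=\{\xi+3\pi i/2:\xi\le-2\}$. Indeed, such a value could only be taken in $\mathbb H^+$, and it would give $\operatorname{Im}\Phi=3\pi/2-e^{-\xi}<0$. So $u$ maps the disc $|s-1|<1$ into the simply connected domain $\mathbb C\setminus\Lambda$. Schwarz's lemma and Koebe's one-quarter theorem [5] give

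$$u'(1)\le4\operatorname{dist}(\omega,\Lambda)<22 .$$

For $0<s\le1$, (B) gives $\Phi'(s)\le\Phi'(1)/s^2$. Integrating, $-\Phi(s)\le\Phi'(1)/s$, and therefore

$$e^{-u(s)}=u(s)-\Phi(s)\le\omega+(1+\omega)u'(1)/s .$$

This proves (2.12).

Next let $Z=ue^u$. We claim that $Z$ omits $[0,1]$ on $\mathbb C\setminus(-\infty,1]$. For real $s>1$ we have $Z(s)>1$. If $Z(s)=r\in[0,1]$ with $s\in\mathbb H^+$, then $u=re^{-u}$ at that point, and

$$0=\operatorname{Im}(u-re^{-u})=(1-r)\operatorname{Im}u+r\operatorname{Im}\Phi>0,$$

which is impossible. The lower half-plane follows by symmetry.

Let $g(z)=\log|2z-1+2\sqrt{z(z-1)}|$ be the Green function of the complement of $[0,1]$, with pole at infinity. It is positive and harmonic on $\mathbb C\setminus[0,1]$. For real $z>1$ it satisfies $g(z)\ge\log z$, and $g(z)\sim2\sqrt{z-1}$ as $z\downarrow1$. By the claim, (A) applies to $h(\zeta)=g(Z(1+\zeta^2))$. For $\zeta>0$ it gives

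$$\frac{h(\zeta)}\zeta\le\lim_{\tau\downarrow0}\frac{h(\tau)}\tau=2\sqrt{Z'(1)} .$$

Hence, for $s\ge1$,

$$u(s)+\log\omega\le\log Z(s)\le2\sqrt{Z'(1)(s-1)} .$$

Since $Z'(1)=(1+\omega)e^\omega u'(1)$ is bounded by an absolute constant, (2.11) follows. $\square$

In the next proof, an atom at $n$ contributes a factor $n^2$ through (2.11), and a further factor of roughly $n^{1-p}$ through (2.12). Their product accounts for the exponent $3-p$.

**Theorem 2.3.** *Let $0\le p<1$, and let $\varepsilon(t)$ be any positive function tending to $0$ as $t\to\infty$. There is a count $J$ with $EJ^p<\infty$ such that every $X$ masking $J$ satisfies*

$$\limsup_{t\to\infty}\frac{t^{1/(3-p)}\,P(X>t)}{\varepsilon(t)}=\infty .$$

*Proof.* Put $n_0=1$. For $j\ge1$, choose an integer $n_j\ge2n_{j-1}$ so large that

$$n_j^{1-p}\ge8e\,n_{j-1}^2\qquad\text{and}\qquad\varepsilon(t_j)\le n_{j-1}^{-3},\quad\text{where }t_j=\frac{n_j^{3-p}}{n_{j-1}^3}.$$

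Then $t_j\ge n_j\to\infty$. Define

$$P(J=n_j)=\delta_j=\frac1{4n_{j-1}n_j^p},\qquad j\ge1 .$$

These masses sum to at most $1/2$; place the remaining mass at $1$. Then $EJ^p\le3/2$ and $P(J>n_j)\le1/(2n_j)$. Since $\delta_j\ge1/(4n_j^2)$, the series $\phi$ has radius of convergence $1$. By Hadamard's theorem, the unit circle is its natural boundary.

Let $X$ be any variable that masks $J$, with transform $\psi$, and put $\chi=-\log\psi$ (principal branch). Fix $j$ and write $n=n_j$, $M=n_{j-1}$, $\delta=\delta_j$.

For $s\in\mathbb H^+$, write $\chi(s)=x+iy$. By Lemmas 2.1 and 2.2,

$$x>0,\qquad y>0,\qquad E\big(e^{-xJ}\sin yJ\big)=-\operatorname{Im}L(s)>0 .$$

If $y\ge1/n$, the contribution of $\{J\ne n\}$ to this expectation is at most $My+1/(2n)\le2My$. Hence

$$2My+\delta e^{-nx}\sin ny>0. \tag{2.13}$$

For $0<y<1/n$ this holds trivially, so it holds throughout $\mathbb H^+$.

Define $\ell$ and $u$ by

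$$e^\ell=\frac{n\delta}{2M}=\frac{n^{1-p}}{8M^2},\qquad u=n\chi-\ell .$$

Then $1\le\ell\le\log n$. After multiplication by $n/(2M)$, inequality (2.13) says exactly that $\operatorname{Im}(u-e^{-u})>0$. Since $\chi$ increases from $0$ to $\infty$ on the positive axis, there is a $\sigma$ with $\chi(\sigma)=(\ell+\omega)/n$, that is, $u(\sigma)=\omega$. So Lemma 2.3 applies.

For large $j$ we have $\sigma<1$ and $u(1)\ge n\chi(1)/2$. Then (2.11) at $s=1$ gives

$$\sigma\le C_1/n^2,$$

where $C_1=\{2C/\chi(1)\}^2$ does not depend on $j$.

We claim that $u(1/t_j)\ge1-\ell$ for large $j$. If $1/t_j\ge\sigma$, then $u(1/t_j)\ge\omega>1-\ell$. Otherwise (2.12) gives

$$e^{-u(1/t_j)}\le C\sigma t_j\le\frac{CC_1n^{1-p}}{M^3}=\frac{8CC_1}{M}\,e^\ell,$$

which is at most $e^{\ell-1}$ once $M$ is large. This proves the claim.

The claim says that $\chi(1/t_j)\ge1/n$. By (2.10),

$$P(X>t_j)\ge c_0(1-e^{-1/n})\ge\frac{c_0}{2n}.$$

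Finally, $t_j^{1/(3-p)}\ge n/M^2$ and $\varepsilon(t_j)\le M^{-3}$. Therefore

$$\frac{t_j^{1/(3-p)}P(X>t_j)}{\varepsilon(t_j)}\ge\frac{c_0}2\,n_{j-1}\to\infty .\qquad\square$$

Take $p=0$ and $\varepsilon(t)=1/\log(2+t)$. We obtain a single count for which every masking $X$ has $EX^\alpha=\infty$ for all $\alpha>1/3$. By Theorem 2.1, on the other hand, every count is masked by some $X$ with $EX^\alpha<\infty$ for all $0<\alpha<1/3$. These lower bounds use the SDFR property of the gaps, and we make no claim about the optimal tail without it.

We end with gaps that mix just two exponentials, where the validity of the characterization in [4] can be decided exactly.

**Theorem 2.4.** *Let $P(X>t)=qe^{-at}+(1-q)e^{-bt}$, with $0<a<b$ and $0<q<1$. The counts masked by $X$ are exactly those satisfying (1.1) if and only if*

$$b/a>1+1/q .$$

*Proof.* We already know that every count satisfying (1.1) is masked by $X$. Put $\mu=qa+(1-q)b$, so that

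$$\psi(s)=\frac{\mu s+ab}{(s+a)(s+b)} .$$

For $z\ne0$, the equation $\psi(s)=z$ is quadratic in $s$, with discriminant

$$\Delta(z)=(b-a)^2z^2+\{4ab-2\mu(a+b)\}z+\mu^2 .$$

The polynomial $\Delta$ itself has discriminant $16ab(\mu-a)(\mu-b)<0$. Its zeros are therefore a conjugate pair $z_0\in\mathbb H^-$ and $\bar z_0$, with $|z_0|=\mu/(b-a)$. The condition $b/a>1+1/q$ is equivalent to $|z_0|<1$.

*Suppose $|z_0|<1$*, and let $X$ mask $J$. For $z\in\mathbb H^-$, both roots $K_1(z),K_2(z)$ of $\psi(s)=z$ lie in $\mathbb H^+$. For $0<z<1$ we have $\phi(z)=L(K(z))$, where $K(z)$ is the positive root.

This identity persists under analytic continuation along paths in $(\mathbb D\cap\mathbb H^-)\setminus\{z_0\}$. A loop around $z_0$ exchanges the two roots and leaves $\phi$ unchanged. Hence, on $\mathbb D\cap\mathbb H^-$,

$$\phi(z)=\tfrac12\{L(K_1(z))+L(K_2(z))\}.$$

The right side is single valued and analytic on $\mathbb H^-\setminus\{z_0\}$, is bounded near $z_0$, and has negative imaginary part. So (2.2) holds, and $\phi$ has the form (1.1).

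*Suppose $|z_0|\ge1$.* On $\mathbb D$ define

$$w(z)=\frac{(b-a)z-\mu+\sqrt{\Delta(z)}}{2(b-\mu)},\qquad\sqrt{\Delta(z)}=\mu\sqrt{1-z/z_0}\,\sqrt{1-z/\bar z_0}.$$

Each square root on the right has Taylor coefficients $O(k^{-3/2})$, and so does their product. Thus $w$ has real coefficients of size $O(k^{-3/2})$, and $w(0)=0$.

For $s>0$ and $z=\psi(s)$, direct substitution shows that $v=a/(a+s)$ satisfies

$$(b-\mu)v^2+\{\mu-(b-a)z\}v-az=0 .$$

The unique positive root of this equation is $w(z)$. So $w(\psi(s))=a/(a+s)$, and in particular $w(1-)=1$.

The p.g.f. $\phi_0(z)=1-\sqrt{1-z}$ satisfies (2.2), and its $k$th coefficient is at least a positive constant times $k^{-3/2}$ for $k\ge1$. Therefore $\phi=(1-\eta)\phi_0+\eta w$ is the p.g.f. of a positive integer valued count when $\eta>0$ is small. This count is masked by $X$, because

$$\phi(\psi(s))=(1-\eta)\,\phi_0(\psi(s))+\eta\,\frac a{a+s}$$

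is a mixture of two members of $\mathcal S$. But $\Delta$ has a simple zero at $z_0$, so it has no analytic square root on $\mathbb H^-$. Hence $\phi$ violates (2.2) and is not of the form (1.1). $\square$
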